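\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,bbm}

\newcommand{\E}{\mathrm{E}}
\renewcommand{\Pr}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\BL}{\operatorname{BL}_1}
\newcommand{\I}{\mathbbm{1}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\wto}{\rightsquigarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Cond}[Thm]{Condition}

\begin{document}

\title{An Elementary Proof of the Validity of Resampling\\ with Empirical Beta Copulas}
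\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kiriliouk, Segers and Tsukahara showed that sampling from the empirical beta copula gives a consistent bootstrap for three versions of the empirical copula process. In this paper, after reviewing what their argument rests on, we give a short and self-contained proof under the same assumption. We first bound the oscillations of an ordinary empirical process by Doob's inequality. Then we linearize the three copula estimators together, by one application of the mean value theorem. The linear map so obtained is a projection, and the theorem follows from this. Entropy bounds, uniform Donsker theorems, the bootstrap delta method and earlier limit theorems for copulas are not used. The same lines also prove the consistency of the standard bootstrap for the three estimators.
\end{abstract}

\section{Introduction}
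\label{sec:intro}

Consider independent observations $\bm X_i=(X_{i1},\ldots,X_{id})$, $i\in\{1,\ldots,n\}$, from a continuous distribution function with margins $F_1,\ldots,F_d$ and copula $C$. Write $\bbF_n$ for their empirical distribution function, $\bbF_{nj}$ for its $j$th margin, $\bbF_{nj}^-(t)=\inf\{x\colon \bbF_{nj}(x)\ge t\}$ for the marginal quantiles, and $R_{ij}=n\bbF_{nj}(X_{ij})$ for the ranks. We are concerned with three estimators of $C$. For $\vu\in[0,1]^d$, they are the empirical copula \cite{Deheuvels}, its rank-based version, and the empirical beta copula \cite{SST}:
\begin{equation}
\label{eq:three}
\begin{gathered}
  \bbC_n(\vu):=\bbF_n\bigl(\bbF_{n1}^-(u_1),\ldots,\bbF_{nd}^-(u_d)\bigr),\\
  \tilde\bbC_n(\vu):=\frac1n\sum_{i=1}^n\prod_{j=1}^d\I\{R_{ij}/n\le u_j\},
  \qquad
  \bbC_n^\beta(\vu):=\frac1n\sum_{i=1}^n\prod_{j=1}^d F_{n,R_{ij}}(u_j).
\end{gathered}
\end{equation}
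Here $F_{n,r}(t):=\Pr(S\ge r)$ with $S\sim\operatorname{Bin}(n,t)$. As a function of $t$, this is the distribution function of the beta law with parameters $r$ and $n+1-r$.

Being a mixture of products of beta laws, $\bbC_n^\beta$ is easy to simulate. Kiriliouk, Segers and Tsukahara \cite{KST} proposed drawing bootstrap samples from it. Their main result \cite[Proposition~3.3]{KST} says that this \emph{smoothed beta bootstrap} is consistent for each estimator in \eqref{eq:three}. A companion result \cite[Proposition~3.1]{KST} deals with drawing from the data with replacement.

Our aim is to prove both results by one elementary argument. The main observation is that each estimator in \eqref{eq:three} is an average of values of the empirical distribution function at marginal sample quantiles. A single first-order expansion of this average accounts for the inversion of the margins, the smoothing, the smoothing bias, and the ties. These four effects were previously handled one at a time.

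Section~\ref{sec:review} reviews the earlier proofs and lists the textbook facts that we use. Section~\ref{sec:main} states the theorem and the two propositions behind it, and Section~\ref{sec:concl} contains some closing comments. Complete proofs are in the Appendix.

\section{Review on bootstrap consistency for empirical copula processes}
\label{sec:review}

We begin with notation. Unless indicated otherwise, limits are taken as $n\to\infty$. The space $\ell^\infty$ of bounded real functions on $[0,1]^d$ carries the supremum norm, finite products carry the maximum norm, and $\wto$ is weak convergence as in \cite{VW}. For $y\in\ell^\infty$, we write $y_j(t):=y(1,\ldots,1,t,1,\ldots,1)$ for the $j$th margin. The assumption made in \cite{KST}, which goes back to \cite{Segers2012}, is the following.

\begin{Cond}
\label{cond}
For every $j\in\{1,\ldots,d\}$, the derivative $\dot C_j=\partial C/\partial u_j$ exists and is continuous on $\{\vu\in[0,1]^d\colon 0<u_j<1\}$.
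\end{Cond}

Put $\dot C_j(\vu):=0$ if $u_j\in\{0,1\}$. A copula is nondecreasing and $1$-Lipschitz in each variable, so $0\le\dot C_j\le1$. Let $\cC_0$ be the space of continuous $y\in\ell^\infty$ with $y_j(0)=y_j(1)=0$ for all $j$, and define a linear map $L$ on $\cC_0$ by
\[
  Ly(\vu):=y(\vu)-\sum_{j=1}^d\dot C_j(\vu)\,y_j(u_j).
\]
Let $\bbU^C$ be the centered Gaussian process with paths in $\cC_0$ and covariance $C(\vu\wedge\vv)-C(\vu)C(\vv)$. The process to be approximated is $\bbG^C:=L\bbU^C$.

Next, let $\BL$ be the set of $1$-Lipschitz functions from the metric space under consideration to $[-1,1]$, and let $\E_W$ be the expectation over the resampling, given the data. Following \cite{KST}, a bootstrapped process $\hat Z_n$ \emph{converges conditionally in probability} to $Z$ if
\begin{equation}
\label{eq:cond}
  \sup_{h\in\BL}\bigl\lvert \E_W[h(\hat Z_n)]-\E[h(Z)]\bigr\rvert\to0
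  \quad\text{in outer probability},
\end{equation}
and if, for each $h\in\BL$, the $\E_W$-expectations of the minimal measurable majorant and the maximal measurable minorant of $h(\hat Z_n)$ differ by $o_p(1)$. The second requirement holds trivially when $\hat Z_n$ is measurable.

\subsection{Earlier proofs}
\label{subsec:earlier}

The proof of Proposition~3.3 in \cite{KST} has two stages. The first treats the ordinary empirical process of the bootstrap sample. It combines the entropy bound for VC classes, the uniform Donsker theorem, the continuity of the law of a Brownian bridge in its underlying measure, and a separate unconditional limit theorem that supplies asymptotic measurability.

The second stage passes to copulas. It uses the Hadamard differentiability theorem of \cite{BV}, the delta method for the bootstrap, and a lemma on binomial smoothing. Since the expansion is made around $\bbC_n^\beta$, while two of the processes are centered at $\bbC_n$ and $\tilde\bbC_n$, this stage also depends on the limit theory for $\sqrt n(\bbC_n^\beta-C)$ in \cite[Section~3]{SST}. That theory in turn requires \cite{Segers2012} and an estimate of the bias of Bernstein polynomials.

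For the standard bootstrap, \cite{KST} starts from its known consistency for $\bbC_n$ \cite{BV,FRW} and controls the ties by a Poisson coupling. Building on \cite{KST}, Kojadinovic and Yi \cite[Theorem~3.5]{KY} extend the validity of the smoothed bootstrap to a larger class of smoothers, in an equivalent unconditional form. We know of no other proof.

\subsection{Standard facts}
\label{subsec:facts}

Apart from the Lindeberg central limit theorem, we use only the facts below. None of them concerns copulas, ranks or the bootstrap.

\begin{itemize}
\item[(F1)] \emph{Two inequalities.} A nonnegative submartingale $N_1,\ldots,N_m$ satisfies Doob's inequality $\E[\max_kN_k^4]\le(4/3)^4\,\E[N_m^4]$. If $\bm V_1,\ldots,\bm V_n$ are independent with law $P$, if $\eps_1,\ldots,\eps_n$ are independent fair signs, independent of the $\bm V_i$, and if $B$ ranges over countably many Borel sets, then \cite[Lemma~2.3.1]{VW}
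\[
  \E\sup_B\Bigl\lvert\sum_i\bigl(\I\{\bm V_i\in B\}-P(B)\bigr)\Bigr\rvert^4
  \le16\,\E\sup_B\Bigl\lvert\sum_i\eps_i\I\{\bm V_i\in B\}\Bigr\rvert^4 .
\]

\item[(F2)] \emph{Convergence criterion} \cite[Theorems~1.5.4 and~1.5.7]{VW}. Put $\omega(z,\delta):=\sup\{\lvert z(\vu)-z(\vv)\rvert\colon\lvert\vu-\vv\rvert_\infty\le\delta\}$. Suppose that the finite-dimensional distributions of processes $Z_n$ with paths in $\ell^\infty$ converge to those of a process $Z$ with continuous paths, and that $\lim_{\delta\downarrow0}\limsup_n\Pr^*(\omega(Z_n,\delta)>\eta)=0$ for all $\eta>0$. Then $Z_n\wto Z$.

\item[(F3)] \emph{Extended continuous mapping theorem} \cite[Theorem~1.11.1]{VW}. For $n\ge0$, let $g_n$ map a set $\cZ_n\subset\ell^\infty$ into a fixed metric space. Suppose that $g_n(z_n)\to g_0(z)$ whenever $z_n\in\cZ_n$ and $z_n\to z\in\cZ_0$, with $n$ running through any subsequence. If $Z_n\in\cZ_n$ and $Z_n\wto Z$, where $Z\in\cZ_0$ is Borel measurable and separable, then $g_n(Z_n)\wto g_0(Z)$.

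\item[(F4)] \emph{Bounded Lipschitz metric} \cite[Section~1.12]{VW}. If Borel measurable $Z_n$ converge weakly to a separable $Z$, then $\sup_{h\in\BL}\lvert\E[h(Z_n)]-\E[h(Z)]\rvert\to0$.
\end{itemize}

\section{Consistency of resampling with empirical beta copulas}
\label{sec:main}

\subsection{The smoothed beta bootstrap and the standard bootstrap}

Given the data, draw $n$ independent vectors from $\bbC_n^\beta$, and let $\bbC_n^\#$, $\tilde\bbC_n^\#$, $\bbC_n^{\beta\#}$ be the estimators \eqref{eq:three} computed from them. Define $\bbC_n^*$, $\tilde\bbC_n^*$, $\bbC_n^{\beta*}$ likewise from $n$ independent draws from $\bbF_n$. The formulas in \eqref{eq:three} are used unchanged when there are ties.

\begin{Thm}
\label{thm}
Under Condition~\ref{cond}, each of the triples
\begin{align*}
  \bm\alpha_n^\#&:=\sqrt n\,\bigl(\bbC_n^\#-\bbC_n,\ \tilde\bbC_n^\#-\tilde\bbC_n,\ \bbC_n^{\beta\#}-\bbC_n^\beta\bigr),\\
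  \bm\alpha_n^*&:=\sqrt n\,\bigl(\bbC_n^*-\bbC_n,\ \tilde\bbC_n^*-\tilde\bbC_n,\ \bbC_n^{\beta*}-\bbC_n^\beta\bigr)
\end{align*}
converges conditionally in probability to $(\bbG^C,\bbG^C,\bbG^C)$ in $(\ell^\infty)^3$. In particular, each component converges conditionally in probability to $\bbG^C$, and the supremum distance between two components of the same triple is $o_p(1)$.
\end{Thm}

The assertion on $\bm\alpha_n^\#$ contains Proposition~3.3 of \cite{KST}, and the assertion on $\bm\alpha_n^*$ contains Proposition~3.1 of that paper.

\subsection{A central limit theorem and a deterministic expansion}

The first ingredient involves neither ranks nor Condition~\ref{cond}.

\begin{Prop}
\label{prop:clt}
Let $D_n$ be nonrandom distribution functions of laws on $(0,1]^d$ with $\norm{D_n-C}\to0$. If $G_n$ is the empirical distribution function of $n$ independent draws from $D_n$, then $\sqrt n(G_n-D_n)\wto\bbU^C$.
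\end{Prop}

This statement is well known; see \cite[Section~2.8]{VW}. We prove it directly, without chaining. The device of using a maximal inequality in one coordinate after another is classical, and we take it from \cite{Wichura}.

The second ingredient is a statement about nonrandom samples. Let $\cE_n$ be the set of empirical distribution functions of $n$ points in $(0,1]^d$, ties being allowed. For $H\in\cE_n$, let $\Phi_n^1(H)$, $\Phi_n^2(H)$, $\Phi_n^3(H)$ be the three functions in \eqref{eq:three}, in that order, computed from those points.

\begin{Prop}
\label{prop:exp}
Assume Condition~\ref{cond}, and let $y\in\cC_0$.
\begin{itemize}
\item[\textup{(i)}] We have $Ly\in\cC_0$ and $L(Ly)=Ly$.
\item[\textup{(ii)}] If $H_n\in\cE_n$ and $\sqrt n(H_n-C)\to y$ in $\ell^\infty$, then $\sqrt n\{\Phi_n^k(H_n)-C\}\to Ly$ in $\ell^\infty$ for $k\in\{1,2,3\}$.
\end{itemize}
\end{Prop}

For $k=1$, part (ii) is a form of \cite[Theorem~2.4]{BV}. Our treatment of the boundary follows an idea of \cite{Segers2012}: where $\dot C_j$ may be discontinuous, the factor multiplying it is small. The binomial representation of $\bbC_n^\beta$, and the use of the small binomial variance near the boundary, come from \cite{SST}. What we add is to place the binomial variables inside the sample quantiles, so that the expansion and the boundary argument are needed only once.

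The two propositions explain the theorem as follows. If the data deviate from $C$ by $y/\sqrt n$, then the resampling law deviates from $C$ by $b/\sqrt n$, where $b=Ly$ for the smoothed beta bootstrap and $b=y$ for the standard one. The bootstrapped processes therefore tend to $L(\bbU^C+b)-Ly$. Since $L$ is a projection, this is $\bbG^C$ in both cases. Checking a bootstrap along nonrandom sequences in this way is a classical method \cite{Beran,BF}, and (F3) was applied to copula estimators in \cite{Segers2015}.

\section{Concluding Remarks}
\label{sec:concl}

We have derived both consistency results of \cite{KST} from a fourth-moment bound and the mean value theorem. The limit theorems on which the earlier proof relied now come out as consequences. Indeed, Proposition~\ref{prop:clt} with $D_n=C$, Proposition~\ref{prop:exp} and (F3) show that $\sqrt n(\bbC_n-C)$, $\sqrt n(\tilde\bbC_n-C)$ and $\sqrt n(\bbC_n^\beta-C)$ converge jointly to the same limit $\bbG^C$, as found in \cite{Segers2012,SST}.

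The expansion uses the binomial law only through its mean and variance. It holds for any finitely supported smoothing vector $\bm\xi$ in $[0,1]^d$ with mean $\vu$ and $\Var(\xi_j)\le\kappa u_j(1-u_j)/n$ for a constant $\kappa$, which is the variance condition of \cite{KY}. Like the earlier proof, ours gives no rate for the bootstrap approximation.

\section*{Appendix: Mathematical Proofs}

Every argument below remains valid when $n$ is restricted to a subsequence, as required in (F3).

\subparagraph{Proof of Proposition~\ref{prop:clt}}
Let $\bm V_1,\ldots,\bm V_n$ be the draws, put $Z_n:=\sqrt n(G_n-D_n)$, and let $\nu_n$ be the signed measure on $(0,1]^d$ with $\nu_n((\bm0,\vu])=Z_n(\vu)$. The indicators $\I\{\bm V_i\le\vu\}$ are bounded and their covariances converge to those of $\bbU^C$. By Lindeberg's theorem, the finite-dimensional distributions converge. It remains to verify the oscillation condition in (F2).

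\smallskip
\emph{Step 1.} For a Borel set $A$, put $p_A:=\Pr(\bm V_1\in A)$ and
\[
  M_A:=\sup_{\vu}\bigl\lvert\nu_n(A\cap(\bm0,\vu])\bigr\rvert,
  \qquad
  N(\vu):=\sum_{i=1}^n\eps_i\I\{\bm V_i\in A,\ \bm V_i\le\vu\},
\]
with signs $\eps_i$ as in (F1). By right-continuity, the supremum may be taken over rational $\vu$. Hence $n^2\,\E[M_A^4]\le16\,\E[\sup_{\vu}N(\vu)^4]$.

Condition on the $\bm V_i$. For all $u_2,\ldots,u_d$, the process $u_1\mapsto N(\vu)$ is a martingale for one and the same filtration $\sigma(\eps_i\colon V_{i1}\le u_1)$, which has finitely many steps. Thus $\sup_{u_2,\ldots,u_d}\lvert N(\vu)\rvert$ is a submartingale in $u_1$, and Doob's inequality lets us set $u_1=1$ at the cost of a factor $(4/3)^4$. Do the same for $u_2,\ldots,u_d$ in turn, and then integrate over the $\bm V_i$. As $\E[N(\bm1)^4]=np_A+3n(n-1)p_A^2$, we get
\begin{equation}
\label{eq:fourth}
  \E[M_A^4]\le K\,(p_A/n+3p_A^2),\qquad K:=16\,(4/3)^{4d}.
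\end{equation}

\emph{Step 2.} Fix an integer $m\ge1$, and let $A$ range over the $dm$ slabs $\{\bm x\colon(l-1)/m<x_j\le l/m\}$, where $1\le j\le d$ and $1\le l\le m$. For each of them $p_A\to1/m$, because $C$ has uniform margins. Changing $u_j$ by at most $1/m$ alters $(\bm0,\vu]$ within at most two of the slabs in direction $j$, so it changes $Z_n(\vu)$ by at most $4\max_AM_A$. Therefore $\omega(Z_n,1/m)\le4d\max_AM_A$. By Markov's inequality and \eqref{eq:fourth},
\[
  \limsup_n\Pr^*\bigl(\omega(Z_n,1/m)>\eta\bigr)
  \le\Bigl(\frac{4d}{\eta}\Bigr)^4\limsup_n\sum_A\E[M_A^4]
  \le\Bigl(\frac{4d}{\eta}\Bigr)^4\,\frac{3Kd}{m}.
\]
The right-hand side vanishes as $m\to\infty$. \qed

\subparagraph{Proof of Proposition~\ref{prop:exp}}
(i) The product $\dot C_j(\vu)\,y_j(u_j)$ is continuous on $[0,1]^d$: where $0<u_j<1$ both factors are continuous, and elsewhere the first is bounded while the second tends to zero. So $Ly$ is continuous. Its margins vanish identically, since $\dot C_j(1,\ldots,1,t,1,\ldots,1)=1$ for $0<t<1$ and all margins of $y$ vanish at $0$ and $1$. Both claims follow.

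\smallskip
(ii) Fix $k$, and put $y_n:=\sqrt n(H_n-C)$ and $\delta_n:=\norm{y_n-y}$. The cube is compact and $Ly$ is continuous, so it suffices to show that
\begin{equation}
\label{eq:goal}
  \sqrt n\bigl\{\Phi_n^k(H_n)(\vu_n)-C(\vu_n)\bigr\}\to Ly(\vu)
  \qquad\text{whenever }\vu_n\to\vu .
\end{equation}
We suppress the dependence on $n$ of the auxiliary quantities introduced below.

\smallskip
\emph{Step 1.} We write the three estimators in a common form. Let $\bm x_1,\ldots,\bm x_n$ be the points underlying $H_n$, and let $t\in[0,1]$. Among the numbers $q\in\{0,x_{1j},\ldots,x_{nj}\}$, let $q_j(t)$ be the smallest with $H_{nj}(q)\ge t$ if $k=1$, and the largest with $H_{nj}(q)\le t$ if $k\in\{2,3\}$. In the latter case, the rank of $x_{ij}$ is at most $nt$ exactly when $x_{ij}\le q_j(t)$.

Put $\xi_j:=u_{nj}$ if $k\in\{1,2\}$. If $k=3$, put $\xi_j:=S_j/n$ with independent $S_j\sim\operatorname{Bin}(n,u_{nj})$. In all three cases, \eqref{eq:three} reads
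\begin{equation}
\label{eq:common}
  \Phi_n^k(H_n)(\vu_n)=\E[H_n(\bm Q)],
  \qquad \bm Q:=\bigl(q_1(\xi_1),\ldots,q_d(\xi_d)\bigr),
\end{equation}
where the expectation is a finite sum over the values of $\bm\xi$.

\smallskip
\emph{Step 2.} We locate $\bm Q$. The number $H_{nj}(q_j(t))$ differs from $t$ by at most the largest jump of $H_{nj}$. This jump is at most $2\delta_n/\sqrt n$, because $H_{nj}$ lies within $\delta_n/\sqrt n$ of the continuous function $s\mapsto s+y_j(s)/\sqrt n$. Hence $\lvert Q_j+y_j(Q_j)/\sqrt n-\xi_j\rvert\le3\delta_n/\sqrt n$, that is,
\begin{equation}
\label{eq:T}
  T_j:=\sqrt n(Q_j-u_{nj})=\sqrt n(\xi_j-u_{nj})-y_j(Q_j)+e_j,
  \qquad\lvert e_j\rvert\le3\delta_n .
\end{equation}
The term $\sqrt n(\xi_j-u_{nj})$ has mean zero and variance at most $u_{nj}(1-u_{nj})$. So the $T_j$ are bounded in mean square, and $\bm Q\to\vu$ in probability. By bounded convergence, $\E[y_n(\bm Q)]\to y(\vu)$, and $y_j(Q_j)\to y_j(u_j)$ in mean square.

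\smallskip
\emph{Step 3.} Move from $\vu_n$ to $\bm Q$ one coordinate at a time, and apply the mean value theorem to $C$ on each segment. By \eqref{eq:common},
\[
  \sqrt n\bigl\{\Phi_n^k(H_n)(\vu_n)-C(\vu_n)\bigr\}
  =\E[y_n(\bm Q)]+\sum_{j=1}^d\E\bigl[\dot C_j(\bm w_j)\,T_j\bigr],
\]
where $\lvert\bm w_j-\vu_n\rvert_\infty\le\lvert\bm Q-\vu_n\rvert_\infty$. We claim that the $j$th term of the sum tends to $-\dot C_j(\vu)\,y_j(u_j)$.

If $0<u_j<1$, then $\dot C_j(\bm w_j)\to\dot C_j(\vu)$ in mean square by Condition~\ref{cond}. By the Cauchy--Schwarz inequality, the term equals $\dot C_j(\vu)\,\E[T_j]+o(1)$, and $\E[T_j]\to-y_j(u_j)$ by \eqref{eq:T}.

If $u_j\in\{0,1\}$, then $y_j(u_j)=0$ and $u_{nj}(1-u_{nj})\to0$. Now \eqref{eq:T} gives $T_j\to0$ in mean square, and the term tends to zero because $\dot C_j$ is bounded. This proves the claim, and with it \eqref{eq:goal}. \qed

\subparagraph{Proof of Theorem~\ref{thm}}
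Write $\bm\Phi_n:=(\Phi_n^1,\Phi_n^2,\Phi_n^3)$. For $H\in\cE_n$, let $H^\circ\in\cE_n$ be the empirical distribution function of $n$ independent draws from $\Phi_n^3(H)$ in the case of $\bm\alpha_n^\#$, and from $H$ in the case of $\bm\alpha_n^*$. Put
\[
  \bm a_n(H):=\sqrt n\{\bm\Phi_n(H^\circ)-\bm\Phi_n(H)\},
  \qquad
  \rho_n(H):=\sup_{h\in\BL}\bigl\lvert\E[h(\bm a_n(H))]-\E[h(\bbG^C,\bbG^C,\bbG^C)]\bigr\rvert .
\]

The estimators \eqref{eq:three} depend on a sample only through its ranks. (For the first one, $X_{ij}\le\bbF_{nj}^-(t)$ means that fewer than $nt$ of the ranks in coordinate $j$ are smaller than $R_{ij}$.) For each $n$ there are finitely many rank configurations, so all the bootstrapped processes are measurable and only \eqref{eq:cond} needs proof.

Let $\bbH_n$ be the empirical distribution function of the vectors $(F_1(X_{i1}),\ldots,F_d(X_{id}))$. These are independent draws from $C$, and almost surely they lie in $(0,1]^d$ and have the same ranks as the data. The supremum in \eqref{eq:cond} is therefore $\rho_n(\bbH_n)$, itself a function of the ranks. We apply (F3) twice, both times with $\cZ_n:=\{\sqrt n(H-C)\colon H\in\cE_n\}$ and $\cZ_0:=\cC_0$.

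\smallskip
\emph{Step 1.} Let $H_n\in\cE_n$ be nonrandom, with $\sqrt n(H_n-C)\to y\in\cC_0$. We show that $\rho_n(H_n)\to0$. Let $D_n$ be the distribution function that is resampled, namely $\Phi_n^3(H_n)$ or $H_n$. By Proposition~\ref{prop:exp}, $\sqrt n(D_n-C)\to b$, where $b=Ly$ or $b=y$; in both cases $b\in\cC_0$ and $Lb=Ly$. Proposition~\ref{prop:clt} then gives
\[
  \sqrt n(H_n^\circ-C)=\sqrt n(H_n^\circ-D_n)+\sqrt n(D_n-C)\wto\bbU^C+b .
\]
By Proposition~\ref{prop:exp}(ii), the maps $g_n(z):=\sqrt n\{\bm\Phi_n(C+z/\sqrt n)-\bm\Phi_n(H_n)\}$ satisfy the hypothesis of (F3), with all three components of $g_0(z)$ equal to $Lz-Ly$. Since $L(\bbU^C+b)-Ly=\bbG^C$, we obtain $\bm a_n(H_n)\wto(\bbG^C,\bbG^C,\bbG^C)$. By (F4), $\rho_n(H_n)\to0$.

\smallskip
\emph{Step 2.} Step~1 says that the maps $z\mapsto\rho_n(C+z/\sqrt n)$ satisfy the hypothesis of (F3) with limit map zero. Proposition~\ref{prop:clt} with $D_n=C$ gives $\sqrt n(\bbH_n-C)\wto\bbU^C$. Hence $\rho_n(\bbH_n)\to0$ in probability, which is \eqref{eq:cond}.

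For a single component, restrict the supremum to functions $h$ of that component. Finally, the function $h(f_1,f_2,f_3):=\min(1,\frac12\max_{k,l}\norm{f_k-f_l})$ belongs to $\BL$ and vanishes at $(\bbG^C,\bbG^C,\bbG^C)$. Its unconditional expectation at the bootstrapped triple is thus at most $\E[\rho_n(\bbH_n)]$, which tends to zero as $\rho_n\le2$. This gives the last assertion. \qed

\end{document}
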